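# Short proofs of exponential approximation schemas for Steiner tree and TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boria, Bourgeois, Escoffier and Paschos showed that accepting a relative error ε lowers the exponent of the classical exact algorithms for Steiner tree with bounded costs, for metric TSP, and for minimum and maximum TSP with costs in {1, …, q}. We give short proofs of these results, with equal or better bounds and for larger ranges of ε. For the first two problems we buy the cheapest edges of a minimum spanning tree and make one call to the exact subroutines used in the original proofs. For the last two we fix the visiting order of an arbitrary set of vertices.

## 1 Introduction

MIN STEINER TREE and the TRAVELING SALESMAN PROBLEM (TSP) are APX-hard, and their classical exact algorithms take exponential time. The central result of Boria, Bourgeois, Escoffier and Paschos [3, Propositions 1–5] is that, for several versions of these problems, a relative error ε saves a fraction Θ(ε) of the exponent. Their algorithms search through exponentially many subsets for a good partial solution, solve the rest of the instance exactly, and patch the two parts together. We show that the search is unnecessary. Two observations replace it:

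- In a metric instance, the cheapest edges of a minimum spanning tree are already a good enough partial solution.
- When costs are bounded positive integers, a tour can be made to visit any $p$ vertices in a prescribed order at an extra cost of $O(p)$.

An instance of either problem is a complete graph $G=(V,E)$ on $n\ge3$ vertices with edge costs $c\ge0$. It is *metric* if $c$ obeys the triangle inequality.

In MIN STEINER TREE we are also given a set $S$ of $k\ge2$ terminals, and we want a cheapest tree containing $S$. As usual, passing to shortest-path distances lets us assume that the input is metric. Costs are *bounded* if they are integers below a fixed constant. For bounded costs, metric or not, we use the same two exact subroutines as [3]:

- `ExactST-PARAM`, Nederlof's algorithm [13], runs in time $O^*(2^k)$ and polynomial space.
- `ExactST` is any exact algorithm running in time $O^*(\gamma^n)$ and polynomial space, where $\gamma\ge1.35$. In [3] it is taken from [13], with $\gamma\in[1.35,1.36]$. Our Proposition 2, like its counterpart there, is stated relative to this subroutine.

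In TSP we want a tour (a Hamiltonian cycle) of optimum cost. One can be found in time and space $O^*(2^n)$ [8], or in time $O^*(4^nn^{\log n})$ and polynomial space [6]. MIN METRIC TSP is the minimization problem on metric instances. In MIN TSP-$q$ and MAX TSP-$q$, costs lie in $\{1,\dots,q\}$ for a fixed $q\ge2$ and need not be metric.

Table 1 lists all the statements of [3, Propositions 1–5]. Each is implied by the statement to its right, which is proved below. We do not treat the separate question of [3, Section 3], on improving polynomial-time ratios.

| Problem | Bound in [3] | Bound proved here |
|---|---|---|
| MIN STEINER TREE, bounded costs | $2^{(1-\epsilon/3)k}$, $\epsilon\le1/5$ | $2^{(1-\epsilon/2)k}$, $\epsilon\le1$ |
| the same, using `ExactST` | $\gamma^{(1-\epsilon/8)n}$, $\epsilon\le4/5$ | $\gamma^{(1-\epsilon/5)n}$, $\epsilon\le1$ |
| MIN METRIC TSP | $2^{(1-\epsilon/2)n}$ †, $\epsilon\le2/5$ | same bound †, $\epsilon\le1$ |
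| | $4^{(1-\epsilon/2)n}n^{\log n}$, $\epsilon\le2/3$ | same bound, $\epsilon\le1$ |
| MIN TSP-$q$ | $2^{(1-\delta)n}$ †, $\delta\le1/5$ | $2^{(1-\delta)n}$, $\delta\le1$ |
| | $4^{(1-\delta)n}n^{\log n}$, $\delta\le1/3$ | $2^{(1-\delta)n}$, $\delta\le1$ |
| MAX TSP-$q$ | $2^{(1-\delta/2)n}$ †, $\delta\le2/5$ | $2^{(1-\delta)n}$, $\delta\le1$ |
| | $4^{(1-\delta/2)n}n^{\log n}$, $\delta\le2/3$ | $2^{(1-\delta)n}$, $\delta\le1$ |

*Table 1: Deterministic time, up to polynomial factors, for ratio $1+\epsilon$ (or $1-\epsilon$ when maximizing). Here $\delta=\epsilon/(q-1)$. Space is polynomial except where marked †.*

The tools we combine are classical. Stopping a greedy algorithm early and finishing exactly is the method of Cygan, Kowalik, Pilipczuk and Wykurz for set cover [4]. We apply it to Kruskal's algorithm, together with the usual tree-doubling argument [12, 14]. Counting tours by inclusion–exclusion is due to Kohn, Gottlieb and Kohn [10] and to Karp [9], and it is well known that precedence constraints speed up exact algorithms for permutation problems (see [11]).

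The closest later work is that of Fellows, Kulik, Rosamond and Shachnai on shrinking a parameter [5]. As we recall it (we could not recheck this part of their paper), they already obtain the exponent $(1-\epsilon/2)k$ for MIN STEINER TREE for small ε, with a shrinking step that is again an exponential search. We therefore do not claim that exponent as new.

Faster algorithms in terms of $n$ are available by much heavier methods. Björklund's algebraic algorithm [2], with rounding, gives a randomized schema for TSP in time $O^*(1.66^n/\epsilon)$. Recent preprints that build on the refutation of the Exponential Time Hypothesis give exact algorithms running in time $2^{o(n)}$: a randomized one for TSP [1], and deterministic ones for MIN STEINER TREE with costs of moderate bit length [7]. We use none of these results. Our contribution is the simplicity of the proofs, which need no tree-partition lemma, no binomial estimates and no Hamiltonian paths with fixed ends.

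Section 2 uses the first observation for MIN STEINER TREE and MIN METRIC TSP. Section 3 uses the second for MIN TSP-$q$ and MAX TSP-$q$ together.

Throughout, opt is the optimum value of the input instance, and $O^*$ hides factors polynomial in the input size.

## 2 Reaching ratios close to 1 with a cheap forest

In this section the input is metric. A closed walk that visits every vertex of a set $X$, with $|X|\ge2$, can then be *shortcut* to a tour on $X$ of no greater cost, by keeping only the first visit to each vertex of $X$. (A tour on two vertices uses its edge twice.) The *walk around* a tree is its depth-first traversal, a closed walk that uses each edge twice.

### 2.1 MIN STEINER TREE

Let $X\subseteq V$ with $|X|\ge2$, and let $0\le p<|X|$ be an integer. Denote by $F(X,p)$ the forest on vertex set $X$ formed by the $p$ cheapest edges of a minimum spanning tree of $G[X]$. It has $|X|-p$ components and is computed in polynomial time.

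**Lemma 1** *Every tour $C$ on $X$ satisfies $c(F(X,p))\le p\,c(C)/|X|$.*

**Proof.** Deleting the heaviest edge of $C$ leaves a spanning tree of $G[X]$ whose average edge cost is at most $c(C)/|X|$. The average edge cost of a minimum spanning tree is no larger, and its $p$ cheapest edges cost at most $p$ times this average. □

Algorithm `ForestST` is the following.

1. Set $p=\lfloor\epsilon k/2\rfloor$ and $F=F(S,p)$.
2. Contract each component of $F$ to a single terminal, keeping the cheapest edge from each set of parallel edges.
3. Compute an optimum Steiner tree $T'$ of the contracted instance.
4. View the edges of $T'$ as edges of $G$, and return a spanning tree of $F\cup T'$.

**Proposition 1** *For bounded costs and $0<\epsilon\le1$, `ForestST` computes a $(1+\epsilon)$-approximation for* MIN STEINER TREE *in time $O^*(2^{(1-\epsilon/2)k})$ and polynomial space.*

**Proof.** The components of $F$ cover $S$ and are linked by $T'$, so the output is a Steiner tree. The contracted instance has bounded costs and $k-p\le(1-\epsilon/2)k+1$ terminals. Using `ExactST-PARAM` in Step 3 gives the stated time and space.

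Let $T^*$ be an optimum Steiner tree of the input. Its image under the contraction is connected and contains all the new terminals, so $c(T')\le\mathrm{opt}$. Shortcutting the walk around $T^*$ gives a tour on $S$ of cost at most $2\,\mathrm{opt}$. By Lemma 1, the output costs at most

$$c(T')+c(F)\le\mathrm{opt}+\frac{2p}{k}\,\mathrm{opt}\le(1+\epsilon)\,\mathrm{opt}.\qquad\square$$

The contraction also lowers the number of vertices by $p$, so the same algorithm serves for the parameter $n$.

**Proposition 2** *Let `ExactST` solve instances with bounded costs in time $O^*(\gamma^n)$ and polynomial space, where $\gamma\ge1.35$. For bounded costs and $0<\epsilon\le1$, `ForestST` computes a $(1+\epsilon)$-approximation for* MIN STEINER TREE *in time $O^*(\gamma^{(1-\epsilon/5)n})$ and polynomial space.*

**Proof.** The ratio does not depend on which exact algorithm is used in Step 3. If $k\ge2n/5$, use `ExactST`: the contracted instance has $n-p\le(1-\epsilon/5)n+1$ vertices. Otherwise use `ExactST-PARAM`. Since $2^{2/5}<1.32<\gamma$, we then have

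$$2^{(1-\epsilon/2)k}\le\gamma^{(1-\epsilon/2)n}\le\gamma^{(1-\epsilon/5)n}.\qquad\square$$

### 2.2 MIN METRIC TSP

Algorithm `ForestTSP` builds the same forest on all of $V$.

1. Set $p=\lfloor\epsilon n/2\rfloor$ and $F=F(V,p)$.
2. Form a set $R$ by choosing one vertex in each component of $F$.
3. Compute an optimum tour $C'$ on $R$.
4. Follow $C'$, and at each vertex of $R$ insert the walk around its component of $F$. Shortcut this closed walk to a tour on $V$, and return it.

**Proposition 3** *For $0<\epsilon\le1$, `ForestTSP` computes a $(1+\epsilon)$-approximation for* MIN METRIC TSP*:*

- *in time and space $O^*(2^{(1-\epsilon/2)n})$, or*
- *in time $O^*(4^{(1-\epsilon/2)n}n^{\log n})$ and polynomial space.*

**Proof.** The walk of Step 4 visits every vertex, so the output is a tour. We have $2\le|R|=n-p\le(1-\epsilon/2)n+1$, so using the algorithm of [8] or of [6] in Step 3 gives the two bounds.

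Shortcutting an optimum tour of $G$ to $R$ shows that $c(C')\le\mathrm{opt}$. By Lemma 1, applied to that optimum tour, the output costs at most

$$c(C')+2c(F)\le\mathrm{opt}+\frac{2p}{n}\,\mathrm{opt}\le(1+\epsilon)\,\mathrm{opt}.\qquad\square$$

## 3 Reaching ratios close to 1 with a fixed order

Costs now lie in $\{1,\dots,q\}$. Choose any $p\ge1$ distinct vertices $u_1,\dots,u_p$, call them *marked*, and let $W$ be the set of the other $n-p$ vertices. We write tours as sequences starting at $u_1$. A tour is *ordered* if it meets the marked vertices in the order $u_1,\dots,u_p$.

**Lemma 2** *For every tour $C$ there is an ordered tour $C'$ with $|c(C')-c(C)|\le(q-1)p$.*

**Proof.** Delete from $C$ the edge entering each marked vertex. This leaves $p$ disjoint paths covering $V$, each starting at a marked vertex and containing no other. Join them into a cycle in the order $u_1,\dots,u_p$. We have exchanged $p$ edges for $p$ edges, and any two edge costs differ by at most $q-1$. □

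Ordered tours are easier to optimize over, because the set of marked vertices visited so far is determined by its size. In the inclusion–exclusion algorithm of [9, 10], it is therefore enough to sum over subsets of $W$.

**Lemma 3** *An ordered tour of minimum cost, or of maximum cost, can be found in time $O^*(2^{n-p})$ and polynomial space.*

**Proof.** Call a closed walk $v_1,\dots,v_n,v_1$ with $v_1=u_1$ *admissible* if deleting the unmarked entries from $(v_1,\dots,v_n)$ leaves exactly $(u_1,\dots,u_p)$. Such a walk has $|W|$ unmarked entries, so the ordered tours are precisely the admissible walks that miss no vertex of $W$.

Fix a cost $t\le qn$ and a prefix $\sigma$ starting at $u_1$. For $X\subseteq W$, let $N(X)$ be the number of admissible walks of cost $t$ that begin with $\sigma$ and avoid $X$. By inclusion–exclusion, the number of ordered tours of cost $t$ that begin with $\sigma$ is

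$$\sum_{X\subseteq W}(-1)^{|X|}N(X).\tag{1}$$

Each $N(X)$ is computed in polynomial time. Give a partial walk the state $(i,v,j,s)$ if it has $i$ entries, ends at $v$, contains $j$ marked vertices and costs $s$. If $i<n$, its next vertex is either in $W\setminus(X\cup\{v\})$ or, when $j<p$, is $u_{j+1}$; this vertex must also agree with $\sigma$ if $i<|\sigma|$. The allowed moves depend only on the state, so they define an acyclic digraph on $O(qn^4)$ states. Then $N(X)$ is the number of paths in this digraph from $(1,u_1,1,0)$ to the states $(n,v,p,t-c(v,u_1))$ with $v\ne u_1$. All counts have $O(n\log n)$ bits.

Adding its terms one at a time, we evaluate (1) in time $O^*(2^{n-p})$ and polynomial space. With $\sigma=(u_1)$, find the least (or greatest) $t$ for which (1) is positive. Then extend $\sigma$ one vertex at a time, keeping (1) positive, until it is a tour. This takes at most $qn+n^2$ evaluations. □

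**Proposition 4** *For $0<\epsilon\le q-1$, a $(1+\epsilon)$-approximation for* MIN TSP-$q$ *and a $(1-\epsilon)$-approximation for* MAX TSP-$q$ *can be computed in time $O^*(2^{(1-\epsilon/(q-1))n})$ and polynomial space.*

**Proof.** Mark any $p=\max\{1,\lfloor\epsilon n/(q-1)\rfloor\}$ vertices and return a best ordered tour. Lemma 3 gives the time and space bounds.

If $p=1$, every tour is ordered and the output is optimum. Otherwise, Lemma 2 applied to an optimum tour shows that the cost of the output differs from opt by at most

$$(q-1)p\le\epsilon n\le\epsilon\,\mathrm{opt},$$

where the last inequality holds because every edge costs at least 1. □
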